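\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}

\title{Variance of Composite Likelihood in the Multivariate Multinomial Logit Model with Structurally Missing Outcome Combinations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When many categorical outcomes are recorded on each patient, some combinations of them may be impossible. The multivariate multinomial logit model of Kim, Xiao, An and Lu keeps only main effects and pairwise associations, and so remains estimable from very few combinations. We determine how accurate composite likelihood can be in this situation. Accuracy is measured by the trace of the asymptotic covariance matrix, with standardized covariates and with the sample size tending to infinity first. Suppose that there are $K\ge256$ outcomes with equal numbers of categories, $d$ intercept parameters, and at most $M$ possible combinations, where $M\ge20d$. Over all sets of possible combinations and all parameter values, the smallest variance of composite likelihood is $1+K/\log(M/d)$ times the smallest variance of the full likelihood, up to absolute constants. Thus $20d$ well-chosen combinations give the full likelihood the same order of variance as a uniform complete table, whereas composite likelihood needs a number exponential in $K$. For conditional likelihoods of $L$ disjoint blocks of nearly equal size, the factor becomes $1+L/\log(M/d)$. The lower bound holds for any $K\ge3$ and any numbers of categories, covers every reweighting of the conditional scores, and has an entropy version that also applies when all combinations are possible.
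\end{abstract}

\section{Introduction}
Studies of comorbidity record several diagnoses or symptom levels on the same patient. Exclusion rules among diagnoses and skip patterns in questionnaires can make some combinations of these outcomes impossible. A method for joint analysis should therefore be judged on incomplete tables as well as complete ones.

Pairwise models give a parsimonious description of such data. \citet{cheng} let the parameters of an Ising model depend on covariates, and \citet{kim}, building on \citet{bel}, do the same for multinomial outcomes through an ANOVA decomposition. They fit their model by composite conditional likelihood \citep{besag,lindsay}. Under regularity conditions, their Theorem~1 gives a squared error of order the number of parameters divided by the sample size. They also stress that the method tolerates missing combinations. Their Proposition~1 asks only for the combinations with at most two outcomes away from the reference level, and one of their simulation scenarios removes a combination entirely. This leaves open how many combinations can be removed before the rate is lost, and whether another small set would serve better than theirs.

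Earlier work on efficiency includes \citet{liang}, who show that conditional likelihoods of larger blocks are more efficient. \citet{koehler} bound the error of pseudo-likelihood under approximate tensorization of entropy. They also show that a sparse cut makes score matching inefficient once a suitable sufficient statistic is added to the model. The closest work on incomplete tables concerns truncated models. \citet{fotakis} estimate a truncated Boolean product distribution when each coordinate can often be flipped within the support, and \citet{chauhan26} allow flips of several coordinates. \citet{bhattacharya}, \citet{galanis} and \citet{chauhan25} study pseudo-likelihood for a few parameters under hard constraints. These papers give sufficient conditions or particular unfavorable supports. To our knowledge, none determines what composite likelihood can achieve on the most favorable support of a given size.

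In this paper, we prove a lower bound on the sandwich variance that holds for every support and every parameter value. We then construct supports that attain it up to an absolute constant, when the $K\ge256$ outcomes have equal numbers of categories and $M\ge20d$ combinations are allowed. Here $d$ is the number of intercept parameters. The unavoidable loss is a factor of order $1+K/\log(M/d)$. The set in Proposition~1 of \citet{kim} loses a factor of order at least $K^2$. With at most twenty times as many combinations, the loss can be reduced to order $K$, and no further, although the full likelihood can reduce it to a constant.

Section~\ref{sec:model} introduces the model. Section~\ref{sec:methods} presents the estimators, the bounds and the construction, and Section~\ref{sec:conclusion} discusses their scope. All proofs are in the appendices.

\section{Model}\label{sec:model}
We recall the model for a complete table in Section~\ref{sec:complete} and remove combinations from it in Section~\ref{sec:missing}.

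\subsection{Multivariate Multinomial Model}\label{sec:complete}
The outcome $Y=(Y_1,\dots,Y_K)$ takes values in $\Omega=\prod_k\{1,\dots,J_k\}$, where $J_k\ge2$ and category 1 is the reference. Let $T(y)\in\{0,1\}^d$ list the indicators of $\{y_k=j\}$ and of $\{y_k=j,\,y_\ell=j'\}$, for $k<\ell$ and $j,j'\ge2$. Its length is
\[
d=\sum_k(J_k-1)+\sum_{k<\ell}(J_k-1)(J_\ell-1).
\]
The column vector $X\in\mathbb R^{p+1}$ consists of the constant 1 followed by $p\ge0$ covariates. Put
\[
F=F(X,Y)=T(Y)\otimes X\in\mathbb R^D,\qquad D=(p+1)d,\qquad \mu_\theta(X,y)=\theta^TF(X,y).
\]
The vector $\theta$ contains the main effects $(\alpha_{k,j},\beta_{k,j})$ and the associations $(\psi_{k\ell,jj'},\delta_{k\ell,jj'})$ of \citet{kim}, in their coding.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $\dist(y,z)$ counts the outcomes on which $y$ and $z$ differ. We write $Y_B$ for the outcomes in a set $B$ and $Y_{-B}$ for the others.

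\subsection{Missing Combinations}\label{sec:missing}
Let $S\subseteq\Omega$ be the nonempty set of possible combinations. We observe $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
P(Y=y\mid X)=\frac{\exp\{\mu_\theta(X,y)\}}{\sum_{z\in S}\exp\{\mu_\theta(X,z)\}},\qquad y\in S.
\end{equation}
The original model is the case $S=\Omega$. Limits are taken as $n\to\infty$ with everything else fixed. The set of observed combinations then equals $S$ with probability tending to one, so we treat $S$ as known.

The conditional probabilities must be normalized over the categories that keep the outcome in $S$. The following simple observation shows that this correction is needed.

\begin{prop}\label{prop:bias}
Suppose that $X$ is bounded and $S\ne\Omega$. Fit data from Equation~\eqref{eq:model} by the complete-table composite likelihood $\prod_kP(Y_k\mid Y_{-k},X)$, with any penalty that does not involve the intercepts. For Lebesgue-almost every $\theta$, no sequence of local maximizers is consistent.
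\end{prop}

The proof is in Appendix~\ref{app:bias}. From now on, all conditional probabilities are those of Equation~\eqref{eq:model}.

\section{Methods}\label{sec:methods}
Fix a partition of the outcomes into blocks $B_1,\dots,B_L$ whose sizes differ by at most one, and consider
\[
\ell^c(\theta)=\sum_{i=1}^n\sum_{a=1}^L\log P_\theta(Y_{i,B_a}\mid Y_{i,-B_a},X_i).
\]
The choice $L=K$ gives the single-outcome composite likelihood used by \citet{kim}, and $L=1$ gives the full likelihood. The score of a block $B$ is $s_B=F-E(F\mid X,Y_{-B})$. Define
\[
s=\sum_as_{B_a},\qquad H=\sum_aE(s_{B_a}s_{B_a}^T),\qquad \Sigma=E(ss^T).
\]
If $H$ is nonsingular, the asymptotic covariance matrix of $\sqrt n(\hat\theta-\theta)$ is $H^{-1}\Sigma H^{-1}$ \citep{varin}. We study the total variance
\[
R_L(S,\theta)=\tr(H^{-1}\Sigma H^{-1}).
\]
If $H$ is singular, $\ell^c$ is constant in some direction and we set $R_L=\infty$. A penalized estimator with the group-level oracle property has the same limit, with $p$ equal to the number of active covariates.

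\subsection{Conditional Estimating Functions}
The lower bound will apply to a larger class of estimators. Let $g_1,\dots,g_N$ be square-integrable real functions of $(X,Y)$, and let $C_1,\dots,C_N$ be nonempty sets of outcomes, such that
\begin{equation}\label{eq:width}
E(g_j\mid X,Y_{-C_j})=0\quad\text{for all }j,\qquad \sum_{j=1}^N|C_j|\le\kappa D.
\end{equation}
We call $\phi$ an \emph{influence function of width $\kappa$} if, for some vectors $b_j\in\mathbb R^D$,
\begin{equation}\label{eq:influence}
\phi=\sum_{j=1}^Nb_jg_j,\qquad E(\phi F^T)=I_D.
\end{equation}
Since $E(\phi\mid X)=0$, the last equation says that the covariance of $\phi$ with the likelihood score is the identity. This is the usual condition on a regular estimator. Its total variance is $E\|\phi\|^2$.

For composite likelihood, $\phi=H^{-1}s$ satisfies Equation~\eqref{eq:influence} because $E(s_BF^T)=E(s_Bs_B^T)$. Each entry of $T$ involves at most two outcomes, so each coordinate of $s_{B_a}$ is nonzero for at most two blocks. Taking these coordinates as the $g_j$ gives width
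\begin{equation}\label{eq:kappa}
\kappa=2\lceil K/L\rceil\le4K/L.
\end{equation}
In particular, the single-outcome composite likelihood has width 2. The same holds for its weighted versions and for the optimal generalized method of moments based on all single-outcome scores. It also holds if one fits $K$ separate conditional regressions and averages the two estimates of each association.

\subsection{Asymptotic Properties}
We use two conditions.
\begin{itemize}
\item[(C1)] $K\ge3$, and the covariates are standardized so that $E(XX^T)=I_{p+1}$.
\item[(C2)] $K\ge256$ and $J_1=\dots=J_K=J$.
\end{itemize}
Variances will be compared with
\[
R_0=(p+1)d^2/K^2.
\]
Under (C1), the trace of Equation~\eqref{eq:influence} and the Cauchy--Schwarz inequality give, whatever the width,
\begin{equation}\label{eq:trivial}
E\|\phi\|^2\ge\frac{D^2}{E\|F\|^2}\ge\frac{K^2R_0}{\max_{y\in S}\|T(y)\|^2}\ge R_0.
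\end{equation}
Under (C1) and (C2), the uniform complete table has $R_1(\Omega,0)\le65R_0$, by Lemma~\ref{lem:anova} in Appendix~\ref{app:construction}. For fixed $J$, the quantity $R_0$ has order $D$, which corresponds to the rate in Theorem~1 of \citet{kim}.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that, under (C1) and (C2), for all $1\le L\le K$ and $M\ge20d$,
\[
c_1R_0\Big\{1+\frac{L}{\log(M/d)}\Big\}\le\inf_{|S|\le M}\,\inf_{\theta\in\mathbb R^D}R_L(S,\theta)\le c_2R_0\Big\{1+\frac{L}{\log(M/d)}\Big\}.
\]
\end{theorem}

The constants do not depend on $J$, on $p$ or on the distribution of $X$. Both halves of Theorem~\ref{thm:main} hold in stronger forms. Let $h(X)$ be the Shannon entropy of $Y$ given the value of $X$, and put $\bar h=E\{\|X\|^2h(X)\}/(p+1)$. Under (C1), $\bar h\le\log|S|$.

\begin{theorem}\label{thm:lower}
Assume (C1). For every $S$, every $\theta$ and every influence function $\phi$ of width $\kappa$, the following hold.
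\begin{enumerate}[label=(\roman*)]
\item For every orthogonal projection $\Pi_0$ of rank $\eta D$, where $0<\eta\le1$,
\[
E\|\Pi_0\phi\|^2\ge\frac{4\eta^3}{27}\,\frac{K}{\kappa\bar h}\,R_0.
\]
\item The support satisfies $|S|\ge d$, and
\[
E\|\phi\|^2\ge\frac{K}{480\,\kappa\log(4|S|/d)}\,R_0.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume (C1) and (C2). Let $2\le L\le K$, and let $t$ be an integer with $1\le t\le\min(L,K/8)$. There is a set $S$ of exactly $10d\,2^t$ combinations such that
\[
R_1(S,\theta)\le R_L(S,\theta)\le1300\,e^{3\omega}(\sqrt2+4\omega)^2\,\frac Lt\,R_0
\]
whenever $\max_{y\in S}\mu_\theta(X,y)-\min_{y\in S}\mu_\theta(X,y)\le\omega$ almost surely.
\end{theorem}

The three theorems are proved in Appendix~\ref{app:asymptotic}. Table~\ref{tab:orders} lists some consequences. Its first row is the set from Proposition~1 of \citet{kim}, with the all-reference combination included. On that set $\|T\|^2\le3$, so the row follows from Equation~\eqref{eq:trivial}.

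\begin{table}[h!]
\centering
\caption{Total variance divided by $R_0$ under (C1) and (C2), at the most favorable parameter value. The last three rows give orders up to absolute constants.}
\label{tab:orders}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l c c c}
\hline
Support & $M$ & Composite ($L=K$) & Full ($L=1$)\\
\hline
At most two non-reference outcomes & $d+1$ & $\ge K^2/3$ & $\ge K^2/3$\\
Best possible & $20d$ & $K$ & $1$\\
Best possible & $Kd$ & $K/\log K$ & $1$\\
Best possible & $2^{K/10}d$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:lower}(i) shows that the loss is present in every subspace whose dimension is proportional to $D$. It also applies to the original model with $S=\Omega$. There, single-outcome composite likelihood can have total variance $O(R_0)$ only if $\bar h$ is at least proportional to $K$.

A bound on the Hessian would not suffice for Theorem~\ref{thm:lower}. For binary outcomes distributed uniformly on $S$, the edge-isoperimetric inequality \citep{harper} says that a combination has on average at most $\log_2|S|$ neighbors in $S$, and this bounds $\tr H$. However, the conditional scores can cancel, so that the sandwich is much smaller than $H^{-1}$ in some directions. For example, let two binary outcomes without covariates put mass nearly $1/2$ on each concordant cell. Then $H$ is nearly zero, yet the model is saturated and the log ratio of those two cells is estimated with bounded asymptotic variance.

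Our proof works directly with the influence function. After a random fraction of the outcomes is revealed, few of the others remain uncertain. This idea comes from \citet{haussler} and from the pinning arguments of \citet{montanari} and \citet{raghavendra}. We combine it with the observation that revealing those outcomes affects only a small fraction of the estimating functions. The identity matrix in Equation~\eqref{eq:influence} then splits into a part of low rank and a part controlled by the remaining uncertainty. To replace $\log|S|$ by $\log(4|S|/d)$, we add a density net of the kind used by \citet{chan}.

\subsection{Algorithm}\label{sec:algorithm}
The support in Theorem~\ref{thm:upper} is a union of small cubes. Choose a point $u\in\Omega$, a set $\Lambda$ of $t$ blocks, and for each $a\in\Lambda$ an alternative value $u'_{B_a}\ne u_{B_a}$. The \emph{cube} $Q$ consists of the $2^t$ points obtained from $u$ by switching any subset of these blocks to their alternative values. For $y\in Q$ and $a\in\Lambda$, let $y^a$ be the other point of $Q$ that agrees with $y$ outside $B_a$. Write $\Delta_af(y)=f(y)-f(y^a)$, and define
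\[
W_Q=\frac1{4\cdot2^t}\sum_{y\in Q}\sum_{a\in\Lambda}\Delta_aT(y)\,\Delta_aT(y)^T.
\]
Two cubes are \emph{separated} if every point of one differs from every point of the other in at least two blocks.

A \emph{random cube} is obtained by making all of the above choices uniformly. Let $\bar W$ be the mean of $W_Q$ for a random cube, and put $\tilde W_Q=\bar W^{-1/2}W_Q\bar W^{-1/2}$. Algorithm~\ref{alg:support} adapts the lower barrier method of \citet{batson}, which \citet{silva} extended to positive semidefinite summands. Here the cubes must have equal weights and remain separated. The algorithm serves as an existence proof, and we make no claim about its running time.

\begin{algorithm}[h]
\caption{Selection of the possible combinations}\label{alg:support}
\begin{algorithmic}[1]
\State $G_0\gets d\,I_d$
\For{$i=1,\dots,10d$}
\State Among the cubes $Q$ separated from $Q_1,\dots,Q_{i-1}$, let $Q_i$ minimize
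\Statex \hspace{5em}$\tr\{(G_{i-1}-I_d/5+\tilde W_Q)^{-1}\}$
\State $G_i\gets G_{i-1}-I_d/5+\tilde W_{Q_i}$
\EndFor
\State \Return $S=Q_1\cup\dots\cup Q_{10d}$
\end{algorithmic}
\end{algorithm}

Let $\Gamma$ be the covariance matrix of $T$ under the uniform distribution on $\Omega$.

\begin{prop}\label{prop:cubes}
Assume (C2), $2\le L\le K$ and $1\le t\le\min(L,K/8)$. Then Algorithm~\ref{alg:support} is well defined, and
\[
W:=\frac1{10d}\sum_{i=1}^{10d}W_{Q_i}\succeq\frac t{20L}\,\Gamma.
\]
\end{prop}

Appendix~\ref{app:construction} contains the proof.

\section{Conclusion}\label{sec:conclusion}
We have determined, up to absolute constants and under (C1) and (C2), the smallest total variance that composite likelihood can have when at most $M\ge20d$ outcome combinations are possible. The ANOVA decomposition allows the full likelihood to keep the complete-table order of variance on $20d$ combinations. Single-outcome conditional scores need $\log(M/d)$ to be at least proportional to $K$, however they are weighted. If $M$ is polynomial in $K$, keeping that order with a partition into blocks requires blocks of size at least proportional to $K/\log K$.

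The results describe how the limiting variance depends on the number of outcomes. They are not finite-sample bounds, and the constants are too large to quantify the loss in a study with three outcomes. They do not contradict the limit theory of \citet{kim}, whose proofs use a Hessian bounded away from singularity.

Several questions remain. The construction does not cover $d<M<20d$ or unequal numbers of categories. The composite likelihood built from all overlapping pairs of outcomes has width of order $K$ by the count used here, so Theorem~\ref{thm:lower} shows no growing loss for it. It would be useful to know whether that estimator can keep the complete-table order on a support of polynomial size.

\appendix

\section{Fitting without the Support Correction}\label{app:bias}

This appendix proves Proposition~\ref{prop:bias}. Fix $y^*\notin S$. The function $\dist(y,y^*)$ is a sum of main effects. Hence it equals $w^TF(X,y)$ plus a constant, for a vector $w$ supported on the intercepts. Let $P_\theta^\Omega$ denote the complete-table model. The derivative of its composite log-likelihood in the direction $w$, for one observation $(X,y)$, is
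\[
\chi_\theta(X,y)=\dist(y,y^*)-\sum_{k=1}^KP_\theta^\Omega(Y_k\ne y_k^*\mid X,\,Y_{-k}=y_{-k}).
\]
Since $X$ is bounded, the mean of $\chi_\theta$ under Equation~\eqref{eq:model} at the same $\theta$ is real analytic in $\theta$. At $\theta=-\tau w$ we have $\chi_\theta\ge1-\sum_k(J_k-1)e^{-\tau}$ on $S$, which is positive for large $\tau$. The mean is therefore not identically zero, and its zero set has Lebesgue measure zero.

The penalty is constant in the direction $w$, so any local maximizer satisfies $n^{-1}\sum_i\chi_{\hat\theta}(X_i,Y_i)=0$. The function $\chi_\theta$ is uniformly Lipschitz in $\theta$. If $\hat\theta$ were consistent, the law of large numbers would give $E\chi_\theta=0$. \qed

\section{Proof of the Asymptotic Properties}\label{app:asymptotic}

We prove Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}, and then deduce Theorem~\ref{thm:main}.

The entries of $T$ fall into groups, one for each outcome and one for each pair of outcomes. Each group has at most one nonzero entry, and each outcome is involved in $K$ groups. Therefore
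\begin{equation}\label{eq:lipschitz}
\|T(y)-T(z)\|^2\le2K\dist(y,z).
\end{equation}
Also, Equation~\eqref{eq:influence} forces $N\ge D$, so $\kappa\ge1$.

Given $0<\epsilon<1$, let $A$ be a random set that contains each outcome independently with probability $\epsilon$. It is independent of $(X,Y)$, and $E_A$ denotes expectation over $A$. Call $g_j$ \emph{retained} if $C_j\cap A=\emptyset$ and $|C_j|\le1/\epsilon$.

\begin{lemma}\label{lem:rank}
Suppose that for each $A$ there is a square-integrable decomposition $F=F_1+F_2+F_3$ in which $E(g_jF_1)=0$ for every retained $g_j$, and $F_2$ takes its values in a subspace of dimension at most $r$. Then every orthogonal projection $\Pi_0$ of rank $\eta D$ satisfies
\[
\eta D-\epsilon\kappa D-r\le\big(E\|\Pi_0\phi\|^2\cdot E_AE\|F_3\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $N_A$ be the number of functions that are not retained. The probability that $g_j$ is not retained is at most $\epsilon|C_j|$. This is a union bound if $|C_j|\le1/\epsilon$, and is trivial otherwise. By Equation~\eqref{eq:width}, $E_AN_A\le\epsilon\kappa D$.

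Fix $A$. By Equation~\eqref{eq:influence},
\[
I_D-E(\phi F_3^T)=\sum_{j\text{ not retained}}b_jE(g_jF_1)^T+E(\phi F_2^T),
\]
and this matrix has rank at most $N_A+r$. Let $\Pi$ be the orthogonal projection onto the intersection of its kernel with the range of $\Pi_0$. Then $\Pi=E(\phi F_3^T)\Pi$ and $\|\Pi\phi\|\le\|\Pi_0\phi\|$. Hence
\[
\eta D-N_A-r\le\tr\Pi=E(F_3^T\Pi\phi)\le\big(E\|\Pi_0\phi\|^2\,E\|F_3\|^2\big)^{1/2}.
\]
Average over $A$ and apply Jensen's inequality.
\end{proof}

\paragraph*{Proof of Theorem~\ref{thm:lower} (i)}~\\
Take $F_1=E(F\mid X,Y_A)$, $F_2=0$ and $F_3=F-F_1$. If $g_j$ is retained, then $F_1$ is a function of $(X,Y_{-C_j})$, so $E(g_jF_1)=0$.

We first condition on the value of $X$, and write $\Ent$ for Shannon entropy. Given $Y_A$, let $Y'$ be an independent copy of $Y$. Equation~\eqref{eq:lipschitz} and the inequality $1-x\le-\log x$ give
\begin{align*}
E\|T(Y)-E\{T(Y)\mid Y_A\}\|^2&=\tfrac12E\|T(Y)-T(Y')\|^2\\
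&\le K\sum_kP(Y_k\ne Y_k')\le K\sum_k\Ent(Y_k\mid Y_A).
\end{align*}
By the chain rule, and because conditioning reduces entropy,
\[
h(X)\ge\Ent(Y_A)\ge\sum_{k\in A}\Ent(Y_k\mid Y_{A\setminus\{k\}}).
\]
The event $\{k\in A\}$ is independent of $A\setminus\{k\}$, so
\[
h(X)\ge\epsilon\sum_kE_A\Ent(Y_k\mid Y_{A\setminus\{k\}})\ge\epsilon\sum_kE_A\Ent(Y_k\mid Y_A).
\]
Multiplying by $\|X\|^2$ and averaging over $X$, we obtain $E_AE\|F_3\|^2\le K(p+1)\bar h/\epsilon$. Lemma~\ref{lem:rank}, with $\epsilon=\eta/(3\kappa)$ and $r=0$, now yields
\[
(2\eta D/3)^2\le E\|\Pi_0\phi\|^2\cdot3\kappa K(p+1)\bar h/\eta.
\]
The claim follows from $D^2/\{K(p+1)\}=KR_0$. \qed

\paragraph*{Proof of Theorem~\ref{thm:lower} (ii)}~\\
Equation~\eqref{eq:influence} requires the vectors $T(y)$, $y\in S$, to span $\mathbb R^d$, so $|S|\ge d$. Put $m=4|S|/d$ and $\epsilon=1/(4\kappa)$. Since $d\ge6$, we have $4\le m\le|S|$.

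\emph{Step 1: a net.} For $y\in S$, let $\rho(y)$ be the smallest integer such that the ball $\{z\in S:\dist(y,z)\le\rho(y)\}$ has at least $m$ points. Then $\rho(y)\ge1$, and
\[
\rho(y)\le\rho(y')+\dist(y,y')\qquad\text{for }y,y'\in S.
\]
Go through $S$ in order of increasing $\rho$, and keep a point if its ball is disjoint from the balls of all points kept so far. At most $|S|/m=d/4$ points are kept. The ball of any $y\in S$ meets the ball of a kept point $z(y)$ with $\rho(z(y))\le\rho(y)$. Thus $\dist(y,z(y))\le2\rho(y)$.

\emph{Step 2: the decomposition.} Given $A$, join two points of $S$ by an edge if they agree on $A$ and their distance is at most $1/\epsilon$. Let $e(y)$ be the largest value of $\dist(y,y')$ over $y'$ in the connected component of $y$. Call a component \emph{large} if it contains a point $y_0$ with $e(y_0)\ge\rho(y_0)$, and \emph{small} otherwise. Choose a representative of each small component, and let $c(y)$ be the representative for $y$. Set
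\[
(F_1,F_2)=
\begin{cases}
\big(T(c(Y))\otimes X,\;0\big)&\text{if the component of $Y$ is small},\\
\big(0,\;T(z(Y))\otimes X\big)&\text{if it is large},
\end{cases}
\]
and $F_3=F-F_1-F_2$.

If $g_j$ is retained, two points of $S$ that agree outside $C_j$ lie in the same component. Hence $F_1$ is a function of $(X,Y_{-C_j})$, and $E(g_jF_1)=0$. By Step~1, $F_2$ takes its values in a subspace of dimension at most $D/4$.

Write $\xi(y)=\min\{e(y),\rho(y)\}$. In a small component, $\dist(y,c(y))\le e(y)=\xi(y)$. In a large component,
\[
\rho(y)\le\rho(y_0)+\dist(y,y_0)\le e(y_0)+\dist(y,y_0)\le e(y)+2\dist(y,y_0)\le3e(y),
\]
so $\dist(y,z(y))\le2\rho(y)\le6\xi(y)$. In both cases Equation~\eqref{eq:lipschitz} gives
\begin{equation}\label{eq:residual}
\|F_3\|^2\le12K\|X\|^2\,\xi(Y).
\end{equation}

\emph{Step 3: the mean of $\xi$.} Fix $y\in S$. Let $\zeta$ be the largest value of $\dist(y,y')$ over the points $y'\in S$ with $\dist(y,y')<\rho(y)$ and $y'_A=y_A$. We claim that $\xi(y)\le\zeta+1/\epsilon$. If $e(y)<\rho(y)$, then $e(y)\le\zeta$. Otherwise, follow a path in the graph from $y$ until it first reaches distance at least $\rho(y)$. The preceding point agrees with $y$ on $A$, and its distance from $y$ lies in $[\rho(y)-1/\epsilon,\rho(y))$. This proves the claim.

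Fewer than $m$ points of $S$ are at distance less than $\rho(y)$ from $y$, and this set does not depend on $A$. A point at distance at least $x$ agrees with $y$ on $A$ with probability at most $e^{-\epsilon x}$. Therefore
\[
E_A\xi(y)\le\frac1\epsilon+\int_0^\infty\min(1,me^{-\epsilon x})\,dx=\frac{2+\log m}{\epsilon}\le10\kappa\log m,
\]
where the last step uses $m\ge4$.

By Equation~\eqref{eq:residual}, $E_AE\|F_3\|^2\le120\kappa K(p+1)\log m$. Lemma~\ref{lem:rank}, with $\eta=1$ and $r=D/4$, gives
\[
(D/2)^2\le E\|\phi\|^2\cdot120\kappa K(p+1)\log m,
\]
which is the stated bound. \qed

\paragraph*{Proof of Theorem~\ref{thm:upper}}~\\
Take $S$ and $W$ from Proposition~\ref{prop:cubes}. Separated cubes are disjoint, so $|S|=10d\,2^t$. Fix $w\in\mathbb R^D$ and condition on $X$. Write
\[
f(y)=w^TF(X,y)=v^TT(y),\qquad v=(I_d\otimes X^T)w.
\]
Also write $\mu(y)=\mu_\theta(X,y)$ and $\pi(y)=P(Y=y\mid X)$, so that $e^{-\omega}\le|S|\pi(y)\le e^\omega$ on $S$.

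Let $y$ lie in a cube with block set $\Lambda$. By separation, the points of $S$ that agree with $y$ outside $B_a$ are $y$ and $y^a$ if $a\in\Lambda$, and $y$ alone otherwise. Thus $s_{B_a}=0$ for $a\notin\Lambda$, while for $a\in\Lambda$
\[
w^Ts_{B_a}=q_a(y)\Delta_af(y),\qquad q_a(y)=\frac{\pi(y^a)}{\pi(y)+\pi(y^a)}.
\]
Summing over unordered pairs $\{y,y^a\}$ gives
\begin{equation}\label{eq:H}
\sum_aE\{(w^Ts_{B_a})^2\mid X\}=\sum_{\{y,y^a\}}\frac{\pi(y)\pi(y^a)}{\pi(y)+\pi(y^a)}\{\Delta_af(y)\}^2\ge e^{-\omega}\,v^TWv.
\end{equation}

To bound the variance of the total score, write
\begin{equation}\label{eq:split}
w^Ts=\frac12\sum_{a\in\Lambda}\Delta_af+\sum_{a\in\Lambda}\Big(q_a-\frac12\Big)\Delta_af.
\end{equation}
Identify a cube $Q$ with $\{-1,1\}^t$. Each entry of $T$ depends on at most two blocks, so $f$ and $\mu$ are multilinear polynomials of degree at most two on $Q$. Let $\sigma_1^2$ and $\sigma_2^2$ be the mean squares of the homogeneous parts of $f$ of degrees one and two. The operator $\frac12\sum_a\Delta_a$ multiplies each part by its degree. Hence the first term of Equation~\eqref{eq:split} has mean square
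\[
\sigma_1^2+4\sigma_2^2\le2(\sigma_1^2+2\sigma_2^2)=2v^TW_Qv
\]
under the uniform distribution on $Q$.

For the second term, fix $y\in Q$ and $\Lambda'\subseteq\Lambda$. Starting at $y$, switch each block in $\Lambda'$ independently with probability $x$. The expected value of $\mu$ is a polynomial $\nu(x)$ of degree at most two, and
\[
\Big|\sum_{a\in\Lambda'}\Delta_a\mu(y)\Big|=|\nu'(0)|=|4\nu(1/2)-3\nu(0)-\nu(1)|\le4\omega.
\]
Applying this to the positive and the negative increments separately gives $\sum_a|\Delta_a\mu(y)|\le8\omega$. Since $|q_a-1/2|\le|\Delta_a\mu|/4$, the second term of Equation~\eqref{eq:split} is at most $2\omega\{\sum_a(\Delta_af)^2\}^{1/2}$ in absolute value. Its mean square on $Q$ is at most $16\omega^2v^TW_Qv$. By the triangle inequality and the bound on $\pi$,
\begin{equation}\label{eq:Sigma}
E\{(w^Ts)^2\mid X\}\le e^\omega(\sqrt2+4\omega)^2\,v^TWv.
\end{equation}

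Under (C1), $E(v^TWv)=w^T(W\otimes I_{p+1})w$. Equations~\eqref{eq:H} and \eqref{eq:Sigma} therefore give $H\succeq e^{-\omega}W\otimes I_{p+1}$ and $\Sigma\preceq e^{2\omega}(\sqrt2+4\omega)^2H$. By Proposition~\ref{prop:cubes},
\[
H^{-1}\Sigma H^{-1}\preceq e^{2\omega}(\sqrt2+4\omega)^2H^{-1}\preceq e^{3\omega}(\sqrt2+4\omega)^2\,\frac{20L}t\,\Gamma^{-1}\otimes I_{p+1}.
\]
Taking traces and using Lemma~\ref{lem:anova} proves the bound on $R_L$. Finally, $H^{-1}s$ has covariance $I_D$ with the likelihood score, so the information inequality gives $R_1\le R_L$. \qed

\paragraph*{Proof of Theorem~\ref{thm:main}}~\\
Suppose that $|S|\le M$ and $R_L(S,\theta)<\infty$. Theorem~\ref{thm:lower}(ii), with Equations~\eqref{eq:kappa} and \eqref{eq:trivial}, gives
\[
R_L(S,\theta)\ge R_0\max\Big\{1,\frac L{1920\log(4M/d)}\Big\}.
\]
Since $\log(4M/d)\le2\log(M/d)$, this proves the lower bound.

For the upper bound, take $\theta=0$ and $\omega=0$. Put $t_0=\lfloor\log_2\{M/(10d)\}\rfloor\ge1$, so that $\log(M/d)\le\log20+t_0\log2\le4t_0$. If $L\ge2$, apply Theorem~\ref{thm:upper} with $t=\min(L,\lfloor K/8\rfloor,t_0)$. The resulting support has at most $M$ points, and
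\[
L/t\le\max(9,L/t_0)\le9\{1+L/\log(M/d)\}.
\]
If $L=1$, use the support constructed for two blocks and $t=1$. It has $20d$ points and satisfies $R_1\le5200R_0$. \qed

\section{Construction of the Support}\label{app:construction}

This appendix proves Proposition~\ref{prop:cubes}. We begin with two estimates for the uniform complete table.

\begin{lemma}\label{lem:anova}
Assume (C2). For $f=v^TT$ and $y,z\in\Omega$,
\begin{equation}\label{eq:anova}
\{f(y)-f(z)\}^2\le2J^2K\dist(y,z)\,v^T\Gamma v.
\end{equation}
Moreover, $\Gamma$ is positive definite and $\tr\Gamma^{-1}\le65d^2/K^2$.
\end{lemma}

\begin{proof}
Take expectations under the uniform distribution on $\Omega$. In the orthogonal ANOVA decomposition $f=Ef+\sum_Bf_B$, the sets $B$ have one or two elements and $\sum_BEf_B^2=v^T\Gamma v$. At most $K\dist(y,z)$ terms differ between $y$ and $z$. Each term is a function on at most $J^2$ equally likely cells, so $\{f_B(y)-f_B(z)\}^2\le2J^2Ef_B^2$. The Cauchy--Schwarz inequality gives Equation~\eqref{eq:anova}.

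A main-effect coordinate of $v$ equals $f(1,\dots,j,\dots,1)-f(1,\dots,1)$, so its square is at most $2J^2K\,v^T\Gamma v$. The association coordinate with index $(k\ell,jj')$ equals
\[
J^2E\big[f(Y)\,(\mathbf 1\{Y_k=j\}-\mathbf 1\{Y_k=1\})(\mathbf 1\{Y_\ell=j'\}-\mathbf 1\{Y_\ell=1\})\big].
\]
The multiplier of $f$ has mean zero and second moment $4J^2$, so the square of this coordinate is at most $4J^2\,v^T\Gamma v$. These bounds show that $\Gamma$ is positive definite. Since $(\Gamma^{-1})_{ii}=\sup_{v\ne0}v_i^2/(v^T\Gamma v)$, they also give
\[
\tr\Gamma^{-1}\le2K^2J^2(J-1)+2K^2J^2(J-1)^2=2K^2J^3(J-1)\le16K^2(J-1)^4.
\]
The result follows from $d\ge K(K-1)(J-1)^2/2$ and $K\ge256$.
\end{proof}

\paragraph*{The mean of a random cube}~\\
Let $f=v^TT$. Given $\Lambda$, each labeled vertex $y$ of a random cube is uniform on $\Omega$. The vertex $y^a$ is obtained by redrawing block $a$ uniformly, conditional on a change. Hence $E(\Delta_af)^2\ge2E\var(f\mid Y_{-B_a})$, where $Y$ is uniform on $\Omega$. For independent blocks, the inequality of \citet{efron} states that $\var f\le\sum_aE\var(f\mid Y_{-B_a})$. Each block belongs to $\Lambda$ with probability $t/L$, so
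\begin{equation}\label{eq:mean}
\bar W\succeq\frac t{2L}\,\Gamma.
\end{equation}
In particular, $\bar W$ is invertible. Since $\sum_{a\in\Lambda}\dist(y,y^a)\le K$, Equation~\eqref{eq:anova} gives $W_Q\preceq\frac12J^2K^2\Gamma$ for every cube. Together with Equation~\eqref{eq:mean}, this shows that
\begin{equation}\label{eq:bounded}
E\tilde W_Q=I_d,\qquad0\preceq\tilde W_Q\preceq J^2K^3I_d.
\end{equation}

\paragraph*{Separation}~\\
Suppose that fewer than $10d$ cubes have been chosen. Let $\mathcal S$ be the event that a random cube is separated from all of them. Each block has at most $(K+1)/2$ outcomes. A uniform point therefore agrees with a given point outside some single block with probability at most $KJ^{-(K-1)/2}$. We have $d\le K^2J^2/2$ and $4^t\le J^{K/4}$, so a union bound over pairs of vertices gives
\[
J^2K^3P(\mathcal S^c)\le J^2K^3\cdot10d\,4^tKJ^{-(K-1)/2}\le5K^6J^{9/2-K/4}\le5K^62^{9/2-K/4}\le\tfrac12
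\]
for $K\ge256$. By Equation~\eqref{eq:bounded},
\begin{equation}\label{eq:separated}
\tfrac12I_d\preceq E(\tilde W_Q\mathbf 1_{\mathcal S})\preceq I_d.
\end{equation}

\paragraph*{Proof of Proposition~\ref{prop:cubes}}~\\
We show by induction that $G_i$ is positive definite and $\tr G_i^{-1}\le1$. This holds for $i=0$. Suppose that it holds for $i-1$. Every eigenvalue of $G_{i-1}$ is then at least 1, so $U=(G_{i-1}-I_d/5)^{-1}$ is positive definite and
\begin{equation}\label{eq:shift}
\tr U\le\tfrac54,\qquad\tr U-\tr G_{i-1}^{-1}\le\tfrac15\tr U^2.
\end{equation}
By the Woodbury identity, for every cube $Q$,
\begin{align*}
\tr U-\tr(U^{-1}+\tilde W_Q)^{-1}
&=\tr\big\{(I_d+\tilde W_Q^{1/2}U\tilde W_Q^{1/2})^{-1}\tilde W_Q^{1/2}U^2\tilde W_Q^{1/2}\big\}\\
&\ge\frac{\tr(U^2\tilde W_Q)}{1+\tr(U\tilde W_Q)}.
\end{align*}
Equations~\eqref{eq:separated} and \eqref{eq:shift} give
\[
E\{\tr(U^2\tilde W_Q)\mathbf 1_{\mathcal S}\}\ge\tfrac12\tr U^2,\qquad
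E[\{1+\tr(U\tilde W_Q)\}\mathbf 1_{\mathcal S}]\le\tfrac94.
\]
Hence some cube separated from the previous ones makes the ratio at least $\frac29\tr U^2$. This exceeds the increase in Equation~\eqref{eq:shift}. The cube chosen by the algorithm therefore satisfies $\tr G_i^{-1}\le\tr G_{i-1}^{-1}\le1$, and $G_i=U^{-1}+\tilde W_{Q_i}$ is positive definite.

At the last step, $G_{10d}=\sum_i\tilde W_{Q_i}-d\,I_d$ is positive definite. Thus $W\succeq\bar W/10$, and Equation~\eqref{eq:mean} completes the proof. \qed

\end{document}
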